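# Convergence of the Parallel Alternating Two-stage Algorithm for Linear Complementarity Problems beyond H-matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parallel alternating two-stage algorithm is known to converge for H-matrices with positive diagonal. We keep the H-compatible splittings of that result and replace the hypothesis on the matrix by a strictly weaker condition. The diagonal is nonnegative and, on each irreducible block, the norm of the comparison iteration and an ergodicity coefficient of the linear iteration have mean uniformly below one. For a relaxation factor in (0,1], every bounded sequence of iterates then converges to a solution, with an R-linear rate bound independent of the constant vector and the initial vector. Under the same condition, convergence for all such data holds exactly when the matrix is strictly semimonotone. The condition admits nonsymmetric indefinite problems with several solutions. It holds on the whole closure of the H-matrices with positive diagonal, for arbitrary inner iteration numbers, under a requirement on one entry of the outer splittings in each block with singular comparison matrix. On that closure it is also necessary for bounded sequences to converge to solutions, if the inner iteration numbers range over a finite set.

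## KEYWORDS

linear complementarity problem; alternating two-stage method; multisplitting; general H-matrix; ergodicity coefficient; linear convergence

## INTRODUCTION

Let \(A\in\mathbb R^{n\times n}\) have nonnegative diagonal and let \(q\in\mathbb R^n\). The linear complementarity problem asks for a vector \(z\) with

\[
z\ge0,\qquad r(z):=Az+q\ge0,\qquad z^Tr(z)=0. \tag{1}
\]

Duan and Yu [1] showed that their parallel alternating two-stage algorithm converges when \(A\) is an H-matrix with positive diagonal and the splittings are H-compatible. The same matrix class underlies the comparison theory of projected, multisplitting and two-stage methods [4–8]; see the review [9]. That theory bounds the absolute error by a convergent nonnegative iteration. For projected SOR, this criterion forces \(A\) to be an H-matrix, and [10] treats an example outside the class by checking contraction directly.

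Other approaches use symmetry [11], the Z-sign pattern [2, Chapter 5], or nonexpansiveness [12]. In particular, Lins [13] proved that convergent orbits of a single nonexpansive piecewise affine map converge linearly.

Our main results, Theorems 3.1 and 3.2, need none of these properties. They replace the comparison test \(\|H\|<1\) by a uniform bound \(\|H\|+\tau<2\) on each irreducible block, where \(\tau\le\|H\|\) is defined before (6). Thus the comparison iteration may diverge, and the solution need not be unique. Theorem 4.1 verifies the test from the matrix entries and contains the convergence theorems of [1]. Example 4.1 gives a family, of arbitrary even order, whose parameter range of global convergence is twice its H-matrix range.

Several ideas in the proofs have earlier sources. Averaging a product bound with a linear bound appears in Lipschitz estimates for layered networks [14]. Balanced sign patterns and the doubling of coordinates are used in signed consensus [15,16], and ergodicity coefficients are classical [17]. Estimate (10) resembles the area contraction criteria for differential equations [18]. The index argument in Lemma 3.5 is in the spirit of Dancer and Hess [19].

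We write \(\|\cdot\|\) for the maximum norm, \(\mathbf 1\) for the vector of ones, and \(x^\pm=\max(\pm x,0)\) entrywise. The comparison matrix \(\langle A\rangle\) has diagonal entries \(|a_{jj}|\) and off-diagonal entries \(-|a_{jl}|\). A Z-matrix has nonpositive off-diagonal entries. An *M-matrix* always means a Z-matrix with a nonnegative inverse, and the empty matrix counts as one.

An *\(H_+\)-matrix* has positive diagonal and an M-matrix as its comparison matrix. We call \(A\) a *general H-matrix* if \(A+\varepsilon I\) is an \(H_+\)-matrix for all \(\varepsilon>0\). These matrices form the closure of the \(H_+\)-matrices. Finally, \(A\) is *strictly semimonotone* if every nonzero \(x\ge0\) has an index with \(x_j(Ax)_j>0\).

**Definition 1.1** A *compatible two-stage multisplitting* consists of splittings \(A=M_i-N_i\), \(M_i=P_i-Q_i=R_i-S_i\) and nonnegative diagonal matrices \(E_i\), \(i=1,\dots,\alpha\), such that:

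1. \(M_i,P_i,R_i\) are \(H_+\)-matrices;
2. \(\langle A\rangle=\langle M_i\rangle-|N_i|\) and \(\langle M_i\rangle=\langle P_i\rangle-|Q_i|=\langle R_i\rangle-|S_i|\);
3. \(\sum_iE_i=I\).

One is fixed throughout. This does not restrict \(A\), since \(M_i=P_i=R_i=\operatorname{diag}(A)+I\) is always possible.

**Lemma 1.1** ([3, Chapter 6])

(a) A Z-matrix \(B\) is an M-matrix if and only if \(Bv>0\) for some \(v\ge0\). Its principal submatrices are then M-matrices. If \(B\) is not an M-matrix, then \(Bv\le0\) for some nonzero \(v\ge0\).

(b) Let \(B\) be an irreducible general H-matrix with \(\langle B\rangle\) singular. Then \(\langle B\rangle u=0\) for some \(u>0\), and every \(v\) with \(\langle B\rangle v\le0\) is a multiple of \(u\). All proper principal submatrices of \(\langle B\rangle\) are M-matrices. (Matrices of order one count as irreducible.)

**Lemma 1.2** ([2, Section 3.3]) The following are equivalent: \(A\) is a P-matrix; every \(x\ne0\) has an index with \(x_j(Ax)_j>0\); (1) has exactly one solution for every \(q\); (1) has at most one solution for every \(q\). Every \(H_+\)-matrix is a P-matrix.

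For the last of these equivalences, note that if \(x\ne0\) and all \(x_j(Ax)_j\le0\), then both \(x^+\) and \(x^-\) solve (1) with \(q=(Ax)^+-Ax^+\).

## PARALLEL ALTERNATING TWO-STAGE ITERATIVE ALGORITHM

Fix \(0<\omega\le1\) and a nonempty, possibly infinite, set \(\mathcal S\subseteq\{1,2,\dots\}^\alpha\) of admissible inner iteration numbers.

**Algorithm 2.1**

Step 1. Choose \(z^0\in\mathbb R^n\) and put \(k=0\).

Step 2. Choose any \(s(k)\in\mathcal S\). Processor \(i\) starts from \(y^{k,i,0}=z^k\). For \(t=1,\dots,2s_i(k)\), it obtains \(y=y^{k,i,t}\) from \(y^\circ=y^{k,i,t-1}\) by solving

\[
y\ge0,\qquad w:=Py-Qy^\circ-Nz^k+q\ge0,\qquad y^Tw=0. \tag{2}
\]

Here \(N=N_i\), and \((P,Q)\) is \((P_i,Q_i)\) for odd \(t\) and \((R_i,S_i)\) for even \(t\).

Step 3. Put

\[
z^{k+1}=(1-\omega)z^k+\omega\sum_iE_i\,y^{k,i,2s_i(k)}=:F_{s(k)}(z^k). \tag{3}
\]

Step 4. Increase \(k\) by one and go to Step 2.

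With equal \(s_i(k)\), the cases \(\omega=1\) and \(\omega<1\) are the two algorithms of [1]. We call the vectors \(y^{k,i,t}\), \(t\ge1\), the *inner iterates*. Without constraints, the iteration matrix would be

\[
T_s=(1-\omega)I+\omega\sum_iE_i\big[G_i^{s_i}+(I-G_i^{s_i})M_i^{-1}N_i\big],\qquad G_i=R_i^{-1}S_iP_i^{-1}Q_i. \tag{4}
\]

Let \(H_s\ge0\) be the same matrix formed from \(\langle M_i\rangle,\langle P_i\rangle,\langle R_i\rangle,|N_i|,|Q_i|,|S_i|\). It is the error majorant used in [1].

**Notice 2.1** The proofs also use the algorithm on a box \(X\), that is, a product of nonempty closed intervals \(X_j\). Let \(\Pi\) be the projection onto \(X\), and write \(P=D-B\) with \(D=\operatorname{diag}(P)\). We replace (2) by

\[
y=\Pi\big(D^{-1}(By+Qy^\circ+Nz^k-q)\big). \tag{5}
\]

This has a unique solution because \(\rho(D^{-1}|B|)<1\). For \(X=\mathbb R^n_+\) it is equivalent to (2).

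Call \(x\in X\) a *lower solution* if \(r_j(x)\le0\) whenever \(x_j>\inf X_j\), and an *upper solution* if \(r_j(x)\ge0\) whenever \(x_j<\sup X_j\). For any positive diagonal \(\Delta\), these conditions mean \(x\le\Pi(x-\Delta r(x))\) and \(x\ge\Pi(x-\Delta r(x))\), respectively. A *solution* satisfies both. If \(z^k\) is a solution, all inner iterates equal \(z^k\).

**Notice 2.2** Compatibility implies that \(Q\) and \(N\) have nonnegative diagonals. For \(j\ne l\), the entries \(B_{jl},Q_{jl},N_{jl}\) sum to \(-a_{jl}\) without cancellation.

Order the indices so that \(A\) is block lower triangular with irreducible diagonal blocks \(A_{JJ}\), and call the sets \(J\) *classes*. All splitting matrices have the same block triangular form. Moreover, their principal submatrices on any index set \(K\) form a compatible two-stage multisplitting of \(A_{KK}\).

## THE CONVERGENCE OF THE ALGORITHM

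A class \(J\) is *balanced* if there are signs \(\sigma_j=\pm1\) with \(\sigma_j\sigma_la_{jl}\le0\) for all distinct \(j,l\in J\). These signs are unique up to a common factor. For an unbalanced class put \(\sigma_j=1\).

Given a positive vector \(u\) on \(J\), let \(W=\operatorname{diag}(\sigma_ju_j)\). For \(s^1,\dots,s^m\in\mathcal S\) define

\[
H=|W|^{-1}(H_{s^m}\cdots H_{s^1})_{JJ}|W|,\qquad T=W^{-1}(T_{s^m}\cdots T_{s^1})_{JJ}W,
\]

\[
\tau=\begin{cases}\frac12\max_{j,l}\sum_p|T_{jp}-T_{lp}|,&J\text{ balanced},\\[2pt] \|T\|,&J\text{ unbalanced}.\end{cases}
\]

Our hypothesis is that *each class admits \(u>0\), \(m\ge1\) and \(0<\theta<1\) such that*

\[
\|H\|+\tau\le2\theta\qquad\text{for all }s^1,\dots,s^m\in\mathcal S. \tag{6}
\]

This condition involves neither \(q\) nor \(z^0\).

Suppose that \(A_{KK}\) is an \(H_+\)-matrix, and let \(H_s^K\) be the majorant for the multisplitting of \(A_{KK}\). Put \(v=\langle A_{KK}\rangle^{-1}\mathbf 1\). In the comparison iteration started from \(v\), the inequality \(y^\circ\le v\) gives \(y\le v-\langle P_{KK}\rangle^{-1}\mathbf 1<v\). This yields the classical estimate

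\[
H_s^Kv\le\lambda_Kv\quad\text{for all }s,\qquad\text{with some }\lambda_K<1. \tag{7}
\]

Since \(|T|\le H\), we have \(\tau\le\|H\|\). Hence every \(H_+\)-block satisfies (6) with \(m=1\).

Under (6), let \(\gamma<1\) be the largest of \(1-\omega\), the numbers \(\theta^{1/m}\) of all classes, and the numbers \(\lambda_K\) of all \(H_+\)-submatrices \(A_{KK}\) within balanced classes. For a sequence, write \(\varrho[x^k]=\limsup\|x^k\|^{1/k}\). We repeatedly use that \(0\le a_{k+1}\le\lambda a_k+b_k\), with \(\lambda\ge0\), implies \(\varrho[a_k]\le\max(\lambda,\varrho[b_k])\).

**Lemma 3.1** Let \(X\) be any box.

(a) Let \(F\) be a composition of maps \(F_s\), and let \(\mathcal H,\mathcal T\) be the corresponding products of the \(H_s\) and the \(T_s\). With \(e=z-z'\),

\[
(F(z)-F(z'))^\pm\le\tfrac12(\mathcal H|e|\pm\mathcal Te).
\]

(b) Perform one outer step from \(z\) and one from \(z'\), with the same \(s\). In the second, allow \(q\) to be changed in each half-step by a vector of norm at most \(\varepsilon\). Then corresponding inner iterates, and the two results, differ by at most \(L(\|z-z'\|+\varepsilon)\). The constant \(L\ge1\) is independent of \(s\), \(q\) and \(X\).

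**Proof.** Let \(d,d^\circ\) be the differences of the vectors \(y,y^\circ\), and let \(f\) be the change in \(q\). Scalar projections are nondecreasing and 1-Lipschitz, so (5) gives

\[
Dd^\pm\le(Bd+Qd^\circ+Ne+f)^\pm. \tag{8}
\]

(a) Here \(f=0\). For a vector \(x\) and a matrix \(C\), put

\[
\hat x=\binom{x^+}{x^-},\qquad \hat C=\begin{pmatrix}C^+&C^-\\C^-&C^+\end{pmatrix}.
\]

Then (8) implies \((\hat D-\hat B)\hat d\le\hat Q\hat d^\circ+\hat N\hat e\). The matrix \(\hat D-\hat B\) maps \((v,v)\) to \((\langle P\rangle v,\langle P\rangle v)\), so it is an M-matrix. By induction, \(\hat d\le Y^t\), where

\[
(\hat D-\hat B)Y^t=\hat QY^{t-1}+\hat NY^0,\qquad Y^0=\hat e. \tag{9}
\]

Combine these vectors as in (3). The sum of the two halves of (9) is the recursion defining \(H_s\), and their difference is the recursion defining \(T_s\). After several outer steps, the matrix of the doubled iteration is therefore

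\[
\frac12\begin{pmatrix}\mathcal H+\mathcal T&\mathcal H-\mathcal T\\\mathcal H-\mathcal T&\mathcal H+\mathcal T\end{pmatrix}\ge0.
\]

Applying it to \(\hat e\) proves (a).

(b) By (8), \(\langle P\rangle|d|\le|Q||d^\circ|+|N||e|+\varepsilon\mathbf 1\). Put \(v=\langle M_i\rangle^{-1}\mathbf 1\) and \(c=\max(\|e\|/\min_jv_j,\ \|N\|\|e\|+\varepsilon)\). Initially \(|d^\circ|\le cv\). Whenever this holds,

\[
\langle P\rangle|d|\le c(|Q|v+\mathbf 1)=c\langle P\rangle v,
\]

so \(|d|\le cv\). Induction and (3) finish the proof. ∎

We *normalize* a class by the substitution \(z_J\mapsto W^{-1}z_J\). This transforms the block and its splittings by similarity, multiplies the box and the constant vector by \(W^{-1}\), and preserves (3) and (5).

In Lemmas 3.2–3.5, \(A\) denotes one normalized balanced block satisfying (6), and \(X\) is any box. Thus \(A\) is a Z-matrix, \(P\) is an M-matrix, \(B,Q,N\ge0\), and \(T=H\). Each assertion has a mirror image, obtained by changing \((z,q,X)\) to \((-z,-q,-X)\).

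**Lemma 3.2** The inner iterates and \(F_s(z)\) are nondecreasing functions of \(z\). If \(w\) is a lower solution and \(z\ge w\), they are all at least \(w\). Moreover, with \(\pi(e)=\|e^+\|\,\|e^-\|\), every composition \(F\) of \(m\) admissible steps satisfies

\[
\pi(F(z)-F(z'))\le\theta^2\pi(z-z'). \tag{10}
\]

**Proof.** By (8), \(Pd^+\le Q(d^\circ)^++Ne^+\), which gives monotonicity.

A lower solution satisfies \(w\le\Pi(D^{-1}((B+Q+N)w-q))\). If \(z,y^\circ\ge w\), comparison with (5) gives \(P(w-y)^+\le0\). Hence \(y\ge w\).

Finally, let \(d=F(z)-F(z')\) and \(e=z-z'\). Lemma 3.1(a) gives \(d^\pm\le He^\pm\). So, for suitable rows \(j,l\),

\[
\pi(d)\le\pi(e)\Big(\sum_{e_p>0}H_{jp}\Big)\Big(\sum_{e_p<0}H_{lp}\Big).
\]

The two sums run over disjoint sets. Their total is at most \(\sum_p\max(H_{jp},H_{lp})\le\|H\|+\tau\le2\theta\), so their product is at most \(\theta^2\). ∎

To allow for the influence of earlier classes, we consider sequences

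\[
z^{k+1}=F_{s(k)}(z^k)+\delta^k,\qquad\varrho[\delta^k]\le\gamma. \tag{11}
\]

Their inner iterates are understood to be those of the exact step from \(z^k\).

**Lemma 3.3** Let (11) hold, let \(x\) be a solution for some constant vector \(q'\), and let \(A_{KK}\) be an M-matrix. Suppose that, for large \(k\), all inner iterates satisfy \(y_j\le x_j\) for \(j\notin K\). Then \((z^k-x)^+\) is bounded. If \(q'=q\), then \(\varrho[(z^k-x)^+]\le\gamma\).

**Proof.** Put \(g^k=(z^k-x)^+\) and take \(k\) large. For \(j\notin K\),

\[
g^{k+1}_j\le(1-\omega)g^k_j+\|\delta^k\|.
\]

With \(d=y-x\), the rows \(K\) of (8) give

\[
P_{KK}d_K^+\le Q_{KK}(d_K^\circ)^++N_{KK}g_K^k+\varepsilon_k\mathbf 1,\qquad\varepsilon_k=O(\|g^k_{K^c}\|+\|q-q'\|).
\]

Majorize this by the recursion with equality, and apply Lemma 3.1(b) on \(\mathbb R^K\). Uniformly in \(s(k)\), we obtain

\[
g_K^{k+1}\le H^K_{s(k)}g_K^k+O(\varepsilon_k+\|\delta^k\|)\mathbf 1.
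\]

Both claims follow from (7). ∎

The next lemma treats the directions in which no M-matrix estimate is available.

**Lemma 3.4** Let a bounded sequence satisfy (11), and let \(x\) be a solution. Let \(v\ge0\), \(\|v\|=1\), and suppose that \(x+cv\) is a lower solution for \(0\le c\le\bar c\), where \(\bar c>0\). Put

\[
\eta=\big(\gamma\max(\gamma,\varrho[z^k-x])\big)^{1/2}\in[\gamma,1).
\]

Then either \(\varrho[(z^k-x)^+]\le\eta\), or \(\liminf z^k\ge x+cv\) for some \(c\in(0,\bar c]\).

**Proof.** Write \(e^k=z^k-x\), \(a_k=\|(e^k)^+\|\), \(b_k=\|(e^k)^-\|\) and \(\pi_k=a_kb_k\). Put \(\varepsilon_k=\max_{k\le l<k+m}\|\delta^l\|\). By (10) and Lemma 3.1(b),

\[
\pi_{k+m}\le\gamma^{2m}\pi_k+O(\varepsilon_k\|e^k\|+\varepsilon_k^2).
\]

Hence \(\varrho[\pi_k]\le\eta^2\).

Assume that \(\varrho[a_k]>\eta\), and choose \(\zeta\) with \(\eta<\zeta<\varrho[a_k]\le1\). Let \(\nu\) be the least positive entry of \(v\). Fix a positive multiple \(p\) of \(m\) with \(4(\gamma^2/\zeta)^p\le\nu/2\). The sequence \(a_k/\zeta^k\) is unbounded. Its record values give infinitely many \(l\) with

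\[
a:=a_{l+p}\ge\zeta^pa_l,\qquad a\ge\zeta^{l+p}.
\]

All \(o(\cdot)\) terms below refer to \(l\to\infty\) along these indices. Put \(c=\kappa a\), where the constant \(\kappa>0\) is so small that \(L^p\kappa\le1/4\) and \(\kappa\sup_ka_k\le\bar c\).

Let \(\Psi=F_{s(l+p-1)}\circ\dots\circ F_{s(l)}\), \(y=\Psi(z^l)\) and \(y'=\Psi(x+cv)\). Lemmas 3.1(b) and 3.2 give

\[
y=z^{l+p}+o(a),\qquad y\le x+L^pa_l\mathbf 1,\qquad x+cv\le y'\le x+\tfrac a4\mathbf 1.
\]

For large \(l\) it follows that \(\|(y-y')^+\|\ge a/2\) and \(a_l\ge a/(2L^p)\). Consequently \(b_l=\pi_l/a_l=o(a)\), so \(b_l\le c\). Thus \(\pi(z^l-x-cv)\le2ca_l\), and (10) yields

\[
\|(y-y')^-\|\le\frac{2ca_l\gamma^{2p}}{a/2}\le4(\gamma^2/\zeta)^pc\le\frac{\nu c}2.
\]

Therefore \(e^{l+p}\ge(c/3)v\) on the support of \(v\), for large \(l\).

It remains to show that such a bound persists. Define

\[
c_{l+p}=c/3,\qquad c_{k+1}=c_k-\nu^{-1}\big(6L\pi_k/c+\|\delta^k\|\big).
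\]

The sum of all decrements is \(o(\zeta^{2l})/c+o(\zeta^l)=o(c)\). Fix \(l\) so large that also \(c_k\ge c/6\) for all \(k\ge l+p\).

Suppose that \(e^k\ge c_kv\) on the support of \(v\). Then \(a_k\ge c/6\), so \(b_k\le6\pi_k/c\). In all coordinates we have \(z^k\ge x+c_kv-b_k\mathbf 1\). Since \(x+c_kv\) is a lower solution, Lemmas 3.1(b) and 3.2 imply

\[
z^{k+1}\ge x+c_kv-(Lb_k+\|\delta^k\|)\mathbf 1.
\]

Hence \(e^{k+1}\ge c_{k+1}v\) on the support of \(v\). By induction these estimates hold for all \(k\ge l+p\). In particular \(b_k\to0\), and \(\liminf z^k\ge x+(c/6)v\). ∎

**Lemma 3.5** Every bounded sequence satisfying (11) converges to a solution \(x\), and \(\varrho[z^k-x]\le\gamma\).

**Proof.** *Step 1: enclosing the limit points.* Any fixed \(x^0\in X\) is a solution for the constant vector \(-Ax^0\). Comparison with it in Lemma 3.1(b) shows that the inner iterates are uniformly bounded. Intersect \(X\) with a cube whose interior contains the closure of the set of inner iterates. This does not change the sequence, and a solution of the new problem in the interior of the cube solves the old one. So we may assume that \(X\) is compact.

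Define, componentwise,

\[
\overline z=\limsup_k\max_{i,\,t\ge1}y^{k,i,t},\qquad\underline z=\liminf_k\min_{i,\,t\ge1}y^{k,i,t}.
\]

By (3) and (11), \(\underline z\le\liminf z^k\le\limsup z^k\le\overline z\). Take upper limits in (5), using \(B,Q,N\ge0\). For each \(j\), one of the finitely many matrices \(D\) satisfies

\[
\overline z_j\le\Pi_j\big(\overline z_j-r_j(\overline z)/D_{jj}\big).
\]

Thus \(\overline z\) is a lower solution. Likewise, \(\underline z\) is an upper solution.

Choose \(h>0\) with \(I-hA\ge0\). The map \(\Phi(x)=\Pi(x-hr(x))\) is continuous and nondecreasing. Its iterates from \(\overline z\) increase to the least solution \(\overline x\ge\overline z\). Its iterates from \(\underline z\) decrease to a solution \(\underline x\), which dominates every lower solution below \(\underline z\). Put \(Y=[\underline x,\overline x]\).

*Step 2: the solutions in \(Y\).* Let \(x\in Y\) be a solution, and put

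\[
K=\{j:r_j(x)=0,\ x_j<\overline x_j\},\qquad K'=\{j:r_j(x)=0,\ x_j>\underline x_j\}.
\]

We claim that \(A_{KK}\) is an M-matrix. Otherwise \(K\ne\emptyset\), and Lemma 1.1(a) gives \(v\ge0\), supported in \(K\), with \(\|v\|=1\) and \((Av)_K\le0\). Since \(A\) is a Z-matrix, \(Av\le0\). Hence \(x+cv\) is a lower solution for small \(c\ge0\), and Lemma 3.4 applies. Its conclusions pass to the inner iterates by Lemmas 3.1(b) and 3.2.

The first alternative gives \(\overline z\le x\), hence \(\overline x\le x\), contrary to \(K\ne\emptyset\). The second gives \(x+cv\le\underline z\), hence \(x+cv\le\underline x\le x\), which is impossible. This proves the claim. By the mirror argument, \(A_{K'K'}\) is an M-matrix.

*Step 3: convergence.* Define \(\Phi_Y(y)=\Pi_Y(y-hr(y))\) on \(\mathbb R^n\), where \(\Pi_Y\) projects onto \(Y\). Since \(\Phi(Y)\subseteq Y\), its fixed points are exactly the solutions in \(Y\). Let \(x\) be one of them. Suppose that \(y\) is near \(x\) and

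\[
e:=y-x=t(\Phi_Y(y)-x)\quad\text{for some }t\in[0,1].
\]

If \(r_j(x)\ne0\), then \(\Phi_Y(y)_j=x_j\). Hence \(e^+\) is supported in \(K\). Also

\[
e^+\le(\Phi_Y(y)-\Phi_Y(x))^+\le(I-hA)e^+,
\]

so \(A_{KK}e_K^+\le0\), and \(e^+=0\) by Step 2. Similarly \(e^-=0\).

Thus each zero of \(I-\Phi_Y\) is isolated and, by this homotopy, has Brouwer index one. Since \(\Phi_Y\) has bounded range, the degree of \(I-\Phi_Y\) on a large ball is one. There is therefore exactly one zero. Hence \(\underline x=\overline x=:x\), and both \(z^k\) and the inner iterates converge to \(x\).

*Step 4: the rate.* Now put \(K=\{j:r_j(x)=0,\ x_j<\max X_j\}\). If \(j\notin K\), then either \(x_j=\max X_j\) or \(r_j(x)>0\). In the latter case (5) gives \(y_j=x_j\) for large \(k\). In both cases the inner iterates eventually satisfy \(y_j\le x_j\).

If \(A_{KK}\) is an M-matrix, Lemma 3.3 gives \(\varrho[(z^k-x)^+]\le\gamma\le\eta\). If it is not, choose \(v\) as in Step 2. Convergence excludes the second alternative of Lemma 3.4, so again \(\varrho[(z^k-x)^+]\le\eta\). The same holds for the negative part. Thus \(\varrho=\varrho[z^k-x]\) satisfies \(\varrho^2\le\gamma\max(\gamma,\varrho)\), which means \(\varrho\le\gamma\). ∎

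We now return to the full problem (1).

**Theorem 3.1** Let \(A\) have nonnegative diagonal, let the two-stage multisplitting be compatible, let \(0<\omega\le1\), and assume (6). For any \(q\), any \(z^0\) and any choice of \(s(k)\in\mathcal S\), a bounded sequence generated by Algorithm 2.1 converges to a solution \(z^*\) of (1), and

\[
\limsup_{k\to\infty}\|z^k-z^*\|^{1/k}\le\gamma<1.
\]

The number \(\gamma\) does not depend on \(q\), \(z^0\) or the choice of the \(s(k)\).

**Proof.** We use induction over the classes. Let \(U\) be the union of the classes preceding \(J\). The iteration on \(U\) does not involve the other coordinates. Suppose that it converges to a solution \(x_U\) of its own problem, with \(\varrho[z_U^k-x_U]\le\gamma\).

By Lemma 3.1(b), its inner iterates lie within \(L\|z_U^k-x_U\|\) of \(x_U\). The rows \(J\) of (5) are therefore half-steps for the matrix \(A_{JJ}\) and the vector \(q_J+A_{JU}x_U\), with perturbations \(O(\|z_U^k-x_U\|)\). A second use of Lemma 3.1(b) shows that \(z_J^k\) satisfies (11). For the first class, \(\delta^k=0\).

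If \(J\) is balanced, normalize and apply Lemma 3.5.

If \(J\) is unbalanced, Lemma 3.1(a) and (6) show that, after normalization, every composition of \(m\) exact steps is a \(\theta\)-contraction. This holds for every constant vector. Solutions are fixed points, so \(A_{JJ}\) is a P-matrix by Lemma 1.2, and a solution \(x_J\) exists. The contraction and (11) give \(\varrho[z_J^k-x_J]\le\gamma\). Boundedness is not needed in this case. ∎

**Theorem 3.2** Under the hypotheses of Theorem 3.1, the following are equivalent.

(a) Algorithm 2.1 converges to a solution of (1) for all \(q\), all \(z^0\) and all choices of \(s(k)\in\mathcal S\).

(b) \(A\) is strictly semimonotone.

(c) For each balanced class \(J\), with \(J_\pm=\{j\in J:\sigma_j=\pm1\}\), both \(A_{J_+J_+}\) and \(A_{J_-J_-}\) are M-matrices.

**Proof.** (b)⇒(c). These submatrices are Z-matrices. If one is not an M-matrix, the vector from Lemma 1.1(a), extended by zero, contradicts (b).

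(c)⇒(b). Let \(0\ne x\ge0\), and let \(J\) be the first class with \(x_J\ne0\). Then \((Ax)_J=A_{JJ}x_J\). If \(J\) is unbalanced, \(A_{JJ}\) is a P-matrix and we are done. Otherwise suppose, say, that \(x_{J_+}\ne0\). Since \(A_{J_+J_-}\ge0\), we have \((Ax)_{J_+}\ge A_{J_+J_+}x_{J_+}\). Now apply Lemma 1.2 to this M-matrix.

(c)⇒(a). In the induction of Theorem 3.1, only boundedness on a balanced class remains to be shown. After normalization, \(X_j=(-\infty,0]\) for \(j\in J_-\). Lemma 3.3 with \(x=0\), \(q'=0\) and \(K=J_+\) bounds the positive part. Its mirror image, with \(K=J_-\), bounds the negative part.

(a)⇒(c). Take \(z^0=0\), and let \(q\) equal \(-1\) on \(J_+\) and zero elsewhere. The earlier classes stay at zero. On the normalized class \(J\), zero is a lower solution, so the iterates stay nonnegative. Their limit \(x\) therefore vanishes on \(J_-\). In the original variables, \(x_{J_+}\ge0\) and \(A_{J_+J_+}x_{J_+}\ge\mathbf 1\), so Lemma 1.1(a) applies. Replacing \(\sigma\) by \(-\sigma\) treats \(J_-\). This implication uses only the order properties in Lemma 3.2, which do not depend on (6). ∎

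## THE RELAXED AND UNRELAXED ALGORITHMS FOR GENERAL H-MATRICES

For a general H-matrix, call a class \(J\) *critical* if \(\langle A_{JJ}\rangle\) is singular.

**Theorem 4.1** Let \(A\) be a general H-matrix with a compatible two-stage multisplitting, and let \(0<\omega\le1\). Suppose that each critical class contains indices \(j,l\) such that

\[
(N_i)_{jl}\ne0\ \text{ for all }i,\qquad\text{and}\qquad j=l\ \text{ or }\ \omega<1. \tag{12}
\]

Then (6) holds with no restriction on the inner iteration numbers. Moreover:

(a) If no critical block is a Z-matrix, Algorithm 2.1 converges to a solution for all \(q\) and \(z^0\), with R-factor at most \(\gamma\). If some critical block is a Z-matrix, (1) has no solution for some \(q\).

(b) If \(\langle A\rangle u\ge0\) for some \(u>0\), in particular if \(A\) is irreducible, the same convergence holds for all \(z^0\) and every \(q\) for which (1) is solvable.

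(c) If \(A\) has positive diagonal, (6) also holds for \(A-tI\), with \(N_i\) replaced by \(N_i+tI\), for all sufficiently small \(t>0\). When \(A\) has a critical class, these matrices are not general H-matrices.

**Proof.** Noncritical classes satisfy (6) by (7). Normalize a critical class using \(u>0\) with \(\langle A_{JJ}\rangle u=0\). Then \(H\mathbf 1=\mathbf 1\), so we must bound \(\tau\) away from one.

Label the coordinates of (9) by \((p,\pm)\), \(p\in J\). For \(p\ne p'\) with \(a_{pp'}\ne0\), draw arcs

\[
(p,\epsilon)\to(p',-\epsilon\operatorname{sign}a_{pp'}),\qquad\epsilon=\pm.
\]

By Notice 2.2, the entry of \(\hat B+\hat Q+\hat N\) on such an arc is \(|a_{pp'}|\) in every half-step. Put \(a=(j,+)\). The entries in (12) have a common sign, so one copy \(b\) of \(l\) satisfies \((\hat N_i)_{ab}>0\) for all \(i\).

If \(J\) is balanced, then \(b=(l,+)\) and every \((p,+)\) has a path to \(a\). If \(J\) is unbalanced, every vertex has such a path. Indeed, by irreducibility at least one copy of each index reaches \(a\). If exactly one copy \((p,\epsilon_p)\) of each did, every arc would give \(\epsilon_p\epsilon_{p'}a_{pp'}<0\), and \(J\) would be balanced. So both copies of some index reach \(a\), and every vertex reaches one of these two.

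Run the doubled iteration from the unit vector at \(b\). Call a value *uniformly positive* if it has a positive lower bound that depends on the outer index \(k\), but not on \(i\), \(t\) or the inner iteration numbers. By (9), each inner value at \(a\) is at least a fixed positive multiple of the current outer value at \(b\). The outer values at \(b\) are uniformly positive: they are at least \((1-\omega)^k\) if \(\omega<1\), and otherwise \(a=b\) and induction applies.

We claim that a vertex at distance \(d\) from \(a\) has uniformly positive inner values for \(k\ge d\), and hence uniformly positive outer values for \(k\ge d+1\). The case \(d=0\) was just shown. Along an arc, (9) bounds each inner value at the tail below by a fixed positive multiple of the least inner or outer value at the head in that step. This proves the claim by induction.

Take \(m=2|J|\). In every row that reaches \(a\), column \(b\) of the doubled \(m\)-step matrix is at least some fixed \(\delta>0\). In the balanced case, the stochastic matrix \(T=H\) has a column bounded below by \(\delta\), so \(\tau\le1-\delta\). In the unbalanced case, \((H\pm T)_{pl}\ge2\delta\) for all \(p\), so \(\tau\le1-2\delta\). This proves (6).

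(a) If no critical block is a Z-matrix, Lemma 1.1 gives condition (c) of Theorem 3.2. Otherwise let \(J\) be the first critical class whose block is a Z-matrix, and let \(U\) be the union of the earlier classes. Then \(A_{UU}\) is strictly semimonotone, so \(q_U=0\) forces \(z_U=0\) in any solution. With \(q_J=-\mathbf 1\), a solution would satisfy \(A_{JJ}z_J\ge\mathbf 1\), contrary to Lemma 1.1(a).

(b) Here \(H_su\le u\). Adding the two inequalities of Lemma 3.1(a) gives \(|z^{k+1}-x|\le H_{s(k)}|z^k-x|\) for any solution \(x\). The sequence is thus bounded, and Theorem 3.1 applies.

(c) For \(t<\min_ja_{jj}\), compatibility, classes and signs are unchanged. By (4), \(T_s\) changes by \(t\omega\sum_iE_i(I-G_i^{s_i})M_i^{-1}\). The coefficient of \(t\) describes the response of the linear iteration to its constant vector, so it is bounded uniformly in \(s\) by Lemma 3.1(b). The same holds for \(H_s\). Hence (6) persists with a slightly larger \(\theta\). Finally, a critical class gives \(\langle A-tI\rangle\) the eigenvalue \(-t\). ∎

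An \(H_+\)-matrix has no critical class, so part (a) contains Theorems 3.1, 3.2 and 4.1 of [1]. Condition (12) can always be arranged: in each critical class, add a positive number to one common diagonal position of all \(M_i,N_i,P_i,R_i\).

**Theorem 4.2** Let \(A\) be a general H-matrix with a compatible two-stage multisplitting, let \(0<\omega\le1\), and let \(\mathcal S\) be finite. Then (6) holds if and only if, for every \(q\), every bounded sequence generated by Algorithm 2.1 converges to a solution.

**Proof.** Only necessity on a critical class \(J\) needs proof. Let \(\langle A_{JJ}\rangle u=0\) with \(u>0\), and take \(q_J=-A_{JJ}u\). Start from \(u+e\) on \(J\), where \(|e|\le u/2\), and from zero elsewhere.

The unconstrained inner iterates on \(J\) stay in \([u/2,3u/2]\). Extended by zero, they solve (2) if the remaining entries of \(q\) are large enough. Thus

\[
z_J^k=u+(T_{s(k-1)}\cdots T_{s(0)})_{JJ}\,e.
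\]

By hypothesis this converges to a solution, which is positive on \(J\). So the matrix products converge, and the columns of their limit lie in the kernel of \(A_{JJ}\).

If \(A_{JJ}f=0\) and \(f\ne0\), then \(\langle A_{JJ}\rangle|f|\le0\), so \(|f|\) is a positive multiple of \(u\). Equality in the triangle inequality then shows that \(J\) is balanced, with \(\sigma=\pm\operatorname{sign}f\). The normalized limit is therefore zero in the unbalanced case and has equal rows in the balanced case. So \(\tau\to0\) along every infinite sequence in \(\mathcal S\).

Each normalized \(T_s\) has norm at most one, and is stochastic in the balanced case. Hence \(\tau\) cannot increase when a step is appended. The finite words in \(\mathcal S\) with \(\tau\ge1\) thus form a finitely branching tree with no infinite branch. By König's lemma, \(\tau<1\) for all words of some length \(m\). There are finitely many such words and \(\|H\|=1\), so (6) follows. ∎

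**Example 4.1** Let \(n\) be even, and let \(\Sigma\) be diagonal with \(n/2\) entries \(1\) and \(n/2\) entries \(-1\). Let \(C\) be any stochastic matrix with zero diagonal, and put \(V=\mathbf 1\mathbf 1^T/n\). For \(\kappa\ge0\) and \(0<\beta\le2\), consider

\[
A=\Sigma\big((1+\kappa)I-\kappa C-\beta V\big)\Sigma.
\]

This is an \(H_+\)-matrix only for \(\beta<1\). For \(\beta>1\) it has the negative eigenvalue \(1-\beta\), so (1) has several solutions for some \(q\).

Take \(\alpha=\omega=1\), \(N_1=\beta\Sigma V\Sigma\) and \(P_1=R_1=(1+\kappa)I\). With \(u=\mathbf 1\), \(m=1\) and \(g=(\kappa/(1+\kappa))^{2s}\), we find

\[
T=H=gC^{2s}+(1-g)\beta V,\qquad\|H\|+\tau\le2-(1-g)(2-\beta).
\]

Also \(A_{J_\pm J_\pm}\mathbf 1\ge(1-\beta/2)\mathbf 1\). Hence, for every \(\beta<2\), the algorithm converges R-linearly for all \(q\), all \(z^0\) and all inner iteration numbers. If \(C\) has no entries between \(J_+\) and \(J_-\), then \(A_{J_+J_+}\) is singular at \(\beta=2\). Convergence to a solution then fails for some \(q\), by the last part of the proof of Theorem 3.2.

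**Example 4.2** Let

\[
C=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad A=\begin{pmatrix}C&0\\I&C\end{pmatrix},\qquad M_1=P_1=R_1=2I,\qquad\alpha=\omega=1.
\]

Theorem 4.1(a) gives R-linear convergence for all \(q\) and \(z^0\). However, for \(v=(1,-1)^T\) we have \(T_s^k(v,0)=(v,-kv/2)\). Near a positive solution, \(F_s\) is affine with linear part \(T_s\). It is therefore not nonexpansive in any norm.

**Notice 4.1** The value \(\theta=1\) cannot be allowed in (6). Take \(A=C\) from Example 4.2, \(q=-\mathbf 1\), \(M_1=P_1=R_1=I\) and \(\alpha=\omega=1\). Then \(\|H\|+\tau=2\) for \(u=\mathbf 1\), and the iterates from zero alternate between \(0\) and \(\mathbf 1\).

Nor can relaxation alone replace (12). Let \(A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\) and \(q=0\). Let \(M_1,M_2\) be its upper and lower triangular parts, with \(P_i=R_i=M_i\), \(E_1=\operatorname{diag}(1,0)\) and \(E_2=I-E_1\). Then every \(z\ge0\) is a fixed point for every \(\omega\). For linear systems, this consistency problem was studied in [20].

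**Notice 4.2** The rate in Theorem 3.1 is asymptotic, and the length of the initial phase may depend on the data. Outside the general H-matrices, we have shown only that (6) is sufficient. Factors \(\omega>1\) are not treated.
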